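\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lp}{\mathbb{L}^p}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\est}[1]{\tilde{\eta}^{N_1}_{#1}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]

\begin{document}
\title{A short proof of the $\Lp$ bounds for labeled island particle models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The labeled island particle algorithm approximates a random environment together with the
conditional law of a process driven by it, using $N_1$ islands of $N_2$ particles. Ichard and
Verg\'e stated an $\Lp$ error bound of order $N_1^{-1/2}+N_2^{-1/2}$ for this algorithm, and a time
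uniform version of it. We prove both from one telescoping sum and two inequalities for independent
samples. The main observation is that the weight of an island cancels the random denominator in its
Bayes formula. The proof needs no auxiliary particle system, no coupling and no convergence theorem
for interacting particles. It gives smaller constants, and it applies without the absolute continuity
assumption made on the measure valued chain.
\end{abstract}

\section*{Introduction}

Many filtering problems involve a process whose dynamics depend on a second, unobserved process. An
aircraft flying through an uncertain wind is a typical case. One then wishes to track the pair formed
by the environment and the conditional law of the process given the past of that environment. Del
Moral \cite{DM} described this pair by a Feynman-Kac flow in distribution space. A direct particle
approximation of the flow requires the conditional laws in closed form, as in linear Gaussian models.
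Ichard and Verg\'e \cite{IV} replace each conditional law by an island of $N_2$ particles, labeled by
a value of the environment, and let $N_1$ such islands interact. Their main result
\cite[Theorem 3.1]{IV} bounds the $\Lp$ error on Lipschitz test functions by a term in $N_1^{-1/2}$
plus a term in $N_2^{-1/2}$. They credit the form of the bound to Baehr \cite{Baehr}.

Several related algorithms have been studied. Local particle filters were used in place of Kalman
filters by Chen et al.\ \cite{Chen} and by Johansen et al.\ \cite{JWD}, who interpret their scheme as
an ordinary particle filter on an extended space. Islands without labels were introduced in
\cite{VDDM}, and their limit theory is developed in \cite{DMOV}. For a static parameter, there are the
SMC$^2$ method \cite{CJP} and the nested filter of Crisan and M\'iguez \cite{CM1,CM2}. The theorem of
\cite{IV} is distinguished by its test functions, which may be non linear in the conditional law.

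The argument of \cite{IV}, the only one we know for this theorem, compares the algorithm with an
idealized particle system carrying exact conditional laws. It then invokes one result of
\cite[Section 7.4]{DM} for that system and another, on empirical processes of interacting particles,
for the islands. The comparison has a gap. The two systems are written with the same labels, although
they select with different weights and their labels have different laws (see
Section~\ref{sec:example}). Moreover, a bound valid for a prescribed label path is applied to the
worst of the selected islands.

In this article, we give a direct proof in which this comparison is not needed. One step of the
algorithm is an exact step of the flow followed by two independent samplings, one within the islands
and one of the islands. We propagate each sampling error by the exact semigroup. The error made within
an island is multiplied by the future weight of that island, and this weight is precisely the
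denominator of its Bayes formula. What is left is an average of independent centered terms.

The ingredients are known. The telescoping sum and the estimates of Lemmas~\ref{lem:sampling}
and~\ref{lem:mixing} are standard in the analysis of one-level systems \cite{DMG,DM}; see
\cite{DMGerber} for a recent perturbation theory built on the same sum. The unbiasedness of the
weights underlies \cite{ADH,CJP,JWD} and \cite[Theorem 1]{VDDM}. Our contribution is to use the
cancellation for non linear test functions, so that a single sum handles both levels. The only result
quoted without proof is the entropy bound \eqref{eq:dudley} for independent samples.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:algo} the algorithm. The $\Lp$ bound
and its time uniform version are proved in Section~\ref{sec:bounds}. Almost sure convergence follows
in Section~\ref{sec:as}, and Section~\ref{sec:example} contains an example.

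\section{Feynman-Kac models in random media}\label{sec:model}

\subsection{Notations}

We write $\mathcal P(\E)$ for the probability measures on a measurable space $\E$, with the
$\sigma$-field generated by the evaluation maps. Functions and kernels are measurable, jointly in the
labels on which they depend. For $\mu\in\mathcal P(\E)$, the symbol $\mu^N$ stands for the empirical
measure of $N$ independent draws from $\mu$. We set $\osc(h)\eqdef\sup h-\inf h$. The Dobrushin
coefficient of a Markov kernel $P$ is $\beta(P)\eqdef\sup\{\osc(Ph):\osc(h)\le1\}$.

A \emph{Feynman-Kac model} is a sequence of bounded positive potentials $G_q$ and Markov kernels
$M_{q+1}$, $q\ge0$. For $q\le n$, define $Q_{q,n}$ by $Q_{q,q}\eqdef\mathrm{Id}$ and
$Q_{q,n+1}h\eqdef Q_{q,n}(G_n\,M_{n+1}h)$, and put
\[
G_{q,n}\eqdef Q_{q,n}1,\qquad
P_{q,n}h\eqdef\frac{Q_{q,n}h}{G_{q,n}},\qquad
\Phi_{q,n}(\mu)\eqdef\frac{\mu Q_{q,n}}{\mu(G_{q,n})},\qquad
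g_{q,n}\eqdef\frac{\sup G_{q,n}}{\inf G_{q,n}}.
\]
Thus $G_{q,q+1}=G_q$, and $\Phi_{r,n}\circ\Phi_{q,r}=\Phi_{q,n}$ for $q\le r\le n$. Constants such as
$g_{q,n}$ may be infinite, with the convention $0\cdot\infty=0$.

\subsection{Quenched model and model in distribution space}

The environment is a Markov chain $\Theta_n\in\E^\Theta_n$ with initial law $\eta^\Theta_0$ and kernels
$M^\Theta_n$. Given $\Theta=\theta$, the process $X_n\in\E^X_n$ is a Markov chain with initial law
$\eta^X_{\theta_0}$ and kernels $M^X_{\theta_n,n}$. Bounded positive functions $G_n$ are given on
$\E^\Theta_n\times\E^X_n$.

Each path $\theta$ defines a \emph{quenched model}, with potentials $G_n(\theta_n,\cdot)$ and kernels
$M^X_{\theta_n,n}$. Its objects carry the superscript $\theta$. Those indexed by $(q,n)$ depend only on
$\theta_q,\dots,\theta_n$.

The \emph{model in distribution space} lives on $\ov\E_n\eqdef\E^\Theta_n\times\mathcal P(\E^X_n)$, and
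its objects carry a bar. It is given by
\[
\ov G_n(u,\nu)\eqdef\nu\big(G_n(u,\cdot)\big),\qquad
\ov M_{n+1}f(u,\nu)\eqdef\int M^\Theta_{n+1}(u,\dd v)\,f\big(v,\Phi^{(u,v)}_{n,n+1}(\nu)\big).
\]
The target measure is $\ov\eta_n\eqdef\ov\Phi_{0,n}(\ov\eta_0)$, where $\ov\eta_0$ is the law of
$(\Theta_0,\eta^X_{\Theta_0})$. Since
$\nu(G^\theta_{q,n})\,\ov G_n(\theta_n,\Phi^\theta_{q,n}(\nu))=\nu(G^\theta_{q,n+1})$, induction on $n$
gives
\begin{equation}\label{eq:Qbar}
\ov Q_{q,n}f(u,\nu)=\EE\Big[\nu(G^\Theta_{q,n})\,f\big(\Theta_n,\Phi^\Theta_{q,n}(\nu)\big)\Big],
\end{equation}
where the chain $\Theta$ is started from $u$ at time $q$.

\section{Algorithm derivation}\label{sec:algo}

We recall Algorithm 2 of \cite{IV}. An island is a point $(u,\nu)\in\ov\E_n$ in which $\nu$ is the
empirical measure of $N_2$ particles. At time $0$, each of the $N_1$ islands independently draws its
label $u$ from $\eta_0^\Theta$, then $N_2$ independent particles from $\eta^X_u$. Given generation $n$,
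the islands of generation $n+1$ are produced independently, as follows.
\begin{enumerate}
\item Choose a parent island $(u,\nu)$ with probability proportional to $\ov G_n(u,\nu)$.
\item Draw the new label $v$ from $M^\Theta_{n+1}(u,\cdot)$.
\item Independently $N_2$ times, choose a particle of the parent with probability proportional to
$G_n(u,\cdot)$ and move it by $M^X_{v,n+1}$.
\end{enumerate}
The estimator $\est n$ of $\ov\eta_n$ is the empirical measure of the $N_1$ islands of generation $n$.

The third step draws $N_2$ independent points from $\Phi^{(u,v)}_{n,n+1}(\nu)$. We therefore introduce
the Markov kernel $S$ and the measures $\mu_q$ defined by
\[
Sf(u,\nu)\eqdef\EE f(u,\nu^{N_2}),\qquad \mu_0\eqdef\ov\eta_0,\qquad
\mu_q\eqdef\ov\Phi_{q-1,q}(\est{q-1})\quad(q\ge1).
\]
All that we use about the algorithm is the following property:
\begin{equation}\label{eq:iid}
\text{given the past, the islands of generation $q$ are independent with law $\mu_qS$.}
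\end{equation}

\section{$\Lp$ bounds}\label{sec:bounds}

\subsection{Notations and independent samples}

Let $\F$ be a countable class of functions bounded by $1$ in absolute value. For a signed measure
$\sigma$, set $\|\sigma\|_\F\eqdef\sup_{h\in\F}|\sigma h|$. Let $\mathcal N(t,\F)$ be the supremum, over
probability measures $\mu$, of the least number of $\mathbb L^2(\mu)$-balls of radius $t$ that cover
$\F$, and let $I(\F)\eqdef\int_0^1\sqrt{\log(1+\mathcal N(t,\F))}\,\dd t$. The classical maximal
inequality \cite[Theorem 2.14.1]{VW}, with envelope $1$, provides a universal constant $c\ge1$ such that
\begin{equation}\label{eq:dudley}
\EE\|\nu^N-\nu\|_\F\le c\,I(\F)/\sqrt N
\end{equation}
for every probability measure $\nu$ and every $N\ge1$.

With $Z$ a standard Gaussian variable, define $d(p)$ for integers $p\ge1$ by
\[
d(2j)^{2j}\eqdef\EE Z^{2j},\qquad d(2j+1)^{2j+1}\eqdef\big(\EE Z^{2j}\,\EE Z^{2j+2}\big)^{1/2}.
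\]
Then $d(1)=1$, and $d(p)$ is at most the constant of the same name in \cite{IV}. The next lemma serves
at both levels of the algorithm.

\begin{lmm}\label{lem:sampling}
In any Feynman-Kac model, if $\phi$ is bounded and $\mu Q_{q,n}\phi=0$, then
\[
\|\mu^NQ_{q,n}\phi\|_p\le\frac{d(p)}{\sqrt N}\,(\sup G_{q,n})\,\beta(P_{q,n})\osc(\phi).
\]
\end{lmm}

\begin{proof}
The function $h\eqdef Q_{q,n}\phi=G_{q,n}\,P_{q,n}\phi$ has mean zero, so the interval
$J\eqdef[\inf P_{q,n}\phi,\sup P_{q,n}\phi]$ contains $0$. Hence $h$ takes its values in
$(\sup G_{q,n})J$, and $\osc(h)\le L\eqdef(\sup G_{q,n})\beta(P_{q,n})\osc(\phi)$.

Let $\xi_i,\xi'_i$ be independent with law $\mu$, and $D_i\eqdef h(\xi_i)-h(\xi_i')$. By Jensen's
inequality, $N\|\mu^Nh\|_p\le\|\sum_{i\le N}D_i\|_p$. The odd moments of $D_i$ vanish and its even
moments are at most those of $LZ$. Expanding the power gives
$\EE(\sum_iD_i)^{2j}\le\EE(L\sqrt NZ)^{2j}$. This settles even $p$, and the Cauchy-Schwarz inequality
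settles odd $p$.
\end{proof}

\subsection{$\Lp$ bound}

For each $n$, fix a class $\F_n$ on $\E^X_n$ as above. Our test functions $f$ on $\ov\E_n$ satisfy
\begin{equation}\label{eq:L}
\osc(f)\le1,\qquad |f(u,\nu)-f(u,\nu')|\le k_n\|\nu-\nu'\|_{\F_n}.\tag{L}
\end{equation}
We assume that, for each $n\ge1$ and each label $v$, there are a probability measure $\lambda_{v,n}$
and functions $\rho_{v,n}$, $\alpha_{v,n}$ such that
\begin{equation}\label{eq:D}
M^X_{v,n}(x,\dd y)=\rho_{v,n}(x,y)\lambda_{v,n}(\dd y),\qquad
0\le\rho_{v,n}(x,y)\le e^{\alpha_{v,n}(y)},\qquad
A_{v,n}\eqdef\lambda_{v,n}(e^{\alpha_{v,n}})<\infty.\tag{D}
\end{equation}
Set
\[
b_{q,n}\eqdef\sup_\theta\Big\{g^\theta_{n-1,n}\,A_{\theta_n,n}\,g^\theta_{q,n-1}\,
\beta(P^\theta_{q,n-1})\Big\}\quad(q<n),\qquad b(n)\eqdef\sum_{q=0}^{n-1}b_{q,n}.
\]
The following condition is a standing assumption in \cite{IV}. Here it is optional:
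\begin{equation}\label{eq:AC}
\ov M_{q+1}(\ov x,\cdot)\ll\ov M_{q+1}(\ov y,\cdot)\quad
\text{for all $q\ge0$ and $\ov x,\ov y\in\ov\E_q$.}\tag{AC}
\end{equation}

\begin{thrm}\label{thm:main}
Assume \eqref{eq:D}. For all $n\ge0$, all integers $p\ge1$ and all $f$ satisfying \eqref{eq:L},
\begin{equation}\label{eq:main}
\|\est nf-\ov\eta_nf\|_p\le\frac{k_n}{\sqrt{N_2}}\big(c\,I(\F_n)+b(n)\big)
+\frac{d(p)}{\sqrt{N_1}}\sum_{q=0}^n\ov g_{q,n}\,\beta(\ov P_{q,n}).
\end{equation}
If \eqref{eq:AC} holds, then $b(n)$ may be replaced by $0$.
\end{thrm}

This contains \cite[Theorem 3.1]{IV}. There, $f$ is Lipschitz in both variables, and \eqref{eq:D} is
assumed in the stronger form $|\log\rho_{v,n}|\le\alpha_{v,n}$ with
$\lambda_{v,n}(e^{3\alpha_{v,n}})<\infty$. The bound in \cite{IV} has $2d(p)$ in place of $d(p)$, and
its first term is $k_na(p)(I(\F_n)+b(n))/\sqrt{N_2}$ with $a(p)\le c\lfloor p/2\rfloor!$; we obtain it
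with $a(p)=c$. Its $b(n)$ is the sum above, with the larger factor $\lambda_{v,n}(e^{3\alpha_{v,n}})$ in
place of $A_{v,n}$, written for an unspecified label path. We have bounded each term uniformly in the
path. By the last assertion of the theorem, under the hypotheses of \cite{IV} the inequality holds
whichever path is meant.

\begin{proof}
We have $\ov\Phi_{0,n}(\mu_0)=\ov\eta_n$, and $\ov\Phi_{q,n}(\mu_q)=\ov\Phi_{q-1,n}(\est{q-1})$ for
$q\ge1$. Hence
\begin{equation}\label{eq:tel}
\est nf-\ov\eta_nf=\sum_{q=0}^n(U_q+V_q),\qquad
\begin{cases}
U_q\eqdef\ov\Phi_{q,n}(\est q)f-\ov\Phi_{q,n}(\mu_qS)f,\\[2pt]
V_q\eqdef\ov\Phi_{q,n}(\mu_qS)f-\ov\Phi_{q,n}(\mu_q)f.
\end{cases}
\end{equation}

\emph{Sampling of the islands.} Condition on the generations before $q$, and let
$\phi\eqdef f-\ov\Phi_{q,n}(\mu_qS)f$. Then $\mu_qS\ov Q_{q,n}\phi=0$ and
$U_q=\est q(\ov Q_{q,n}\phi)/\est q(\ov G_{q,n})$. The denominator is at least $\inf\ov G_{q,n}$, so
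\eqref{eq:iid} and Lemma~\ref{lem:sampling} give
\begin{equation}\label{eq:U}
\|U_q\|_p\le d(p)\,\ov g_{q,n}\,\beta(\ov P_{q,n})/\sqrt{N_1}.
\end{equation}

\emph{Sampling within the islands.} Put $b_{n,n}\eqdef c\,I(\F_n)$. We claim that, for $q\le n$,
\begin{equation}\label{eq:claim}
S\ov G_{q,n}=\ov G_{q,n}\qquad\text{and}\qquad
|S\ov Q_{q,n}f-\ov Q_{q,n}f|\le\frac{k_nb_{q,n}}{\sqrt{N_2}}\,\ov G_{q,n}.
\end{equation}
Granting this, the two ratios in $V_q$ have the same denominator, and surely
\begin{equation}\label{eq:V}
|V_q|=\frac{|\mu_q(S\ov Q_{q,n}f-\ov Q_{q,n}f)|}{\mu_q(\ov G_{q,n})}\le\frac{k_nb_{q,n}}{\sqrt{N_2}}.
\end{equation}
Summing \eqref{eq:U} and \eqref{eq:V} over $q$ yields \eqref{eq:main}.

By \eqref{eq:Qbar} and Fubini's theorem, it suffices to prove \eqref{eq:claim} along a fixed path
$\theta$, which we drop from the notation. Fix $\nu$, and write
\[
\hat\nu\eqdef\nu^{N_2},\qquad W\eqdef\hat\nu(G_{q,n}),\qquad\pi\eqdef\Phi_{q,n}(\nu).
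\]
Then $\EE W=\nu(G_{q,n})$, which is the first assertion. For the second, the weight $W$ cancels the
denominator of $\Phi_{q,n}(\hat\nu)=\hat\nu Q_{q,n}/W$:
\begin{align*}
\big|\EE\big[Wf(\theta_n,\Phi_{q,n}(\hat\nu))\big]-\nu(G_{q,n})f(\theta_n,\pi)\big|
&=\big|\EE\big[W\{f(\theta_n,\Phi_{q,n}(\hat\nu))-f(\theta_n,\pi)\}\big]\big|\\
&\le k_n\,\EE\|\hat\nu Q_{q,n}-W\pi\|_{\F_n}.
\end{align*}
It remains to check that the last expectation is at most $b_{q,n}\,\nu(G_{q,n})/\sqrt{N_2}$. For $q=n$
we have $W=1$ and $\pi=\nu$, and this is \eqref{eq:dudley}.

For $q<n$, let $\lambda,\rho,\alpha,A$ be given by \eqref{eq:D} at $(\theta_n,n)$. The measure $\pi$ has
the $\lambda$-density
\[
r(y)\eqdef\frac{\nu Q_{q,n-1}\big(G_{n-1}\,\rho(\cdot,y)\big)}{\nu Q_{q,n-1}(G_{n-1})}\in[0,e^{\alpha(y)}].
\]
Let $\phi_y\eqdef G_{n-1}\,(\rho(\cdot,y)-r(y))$. Then $\nu Q_{q,n-1}\phi_y=0$, and
$\hat\nu Q_{q,n}-W\pi$ has the $\lambda$-density $y\mapsto\hat\nu Q_{q,n-1}\phi_y$. Since
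$\rho(\cdot,y)-r(y)$ takes its values in an interval of length $e^{\alpha(y)}$ containing $0$, we have
$\osc(\phi_y)\le e^{\alpha(y)}\sup G_{n-1}$. The functions in $\F_n$ are bounded by $1$, so
Lemma~\ref{lem:sampling} with $p=1$ gives
\[
\EE\|\hat\nu Q_{q,n}-W\pi\|_{\F_n}\le\int\EE|\hat\nu Q_{q,n-1}\phi_y|\,\lambda(\dd y)
\le\frac{A}{\sqrt{N_2}}\,(\sup G_{n-1})(\sup G_{q,n-1})\,\beta(P_{q,n-1}).
\]
As $\nu(G_{q,n})\ge(\inf G_{n-1})(\inf G_{q,n-1})$, this proves \eqref{eq:claim}, and so
\eqref{eq:main}.

\emph{The case \eqref{eq:AC}.} Let $q<n$ and $\psi\eqdef\ov Q_{q+1,n}f$. Fix a point
$(u_0,\nu_0)\in\ov\E_q$ and put $\kappa_v\eqdef\Phi^{(u_0,v)}_{q,q+1}(\nu_0)$. The set
$\{(v,\zeta):\psi(v,\zeta)\ne\psi(v,\kappa_v)\}$ is null for $\ov M_{q+1}((u_0,\nu_0),\cdot)$, hence for
every $\ov M_{q+1}((u,\nu),\cdot)$. Therefore
\[
\ov Q_{q,n}f(u,\nu)=\nu\big(G_q(u,\cdot)\big)\int M^\Theta_{q+1}(u,\dd v)\,\psi(v,\kappa_v).
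\]
This is linear in $\nu$ and so unchanged by $S$. Thus $V_q=0$ for all $q<n$.
\end{proof}

The last step also shows how restrictive \eqref{eq:AC} is: it forces the new conditional law to forget
the old one in a single step. This is why we have proved \eqref{eq:main} without it.

\subsection{Time uniform bound}

Let $m\ge1$ be an integer and $\varepsilon,\delta\in(0,1]$. Write
$M_{q,q+m}\eqdef M_{q+1}\cdots M_{q+m}$. We call a Feynman-Kac model
$(m,\varepsilon,\delta)$-\emph{mixing} if, for all $q,x,y$,
\[
M_{q,q+m}(x,\cdot)\ge\varepsilon M_{q,q+m}(y,\cdot),\qquad G_q(x)\ge\delta\,G_q(y).
\]
The property persists when $m$ increases or $\varepsilon,\delta$ decrease, so label dependent
parameters, as in \cite{IV}, can be replaced by their extreme values. We include the proof of the usual
stability estimate \cite{DMG,DM} for completeness.

\begin{lmm}\label{lem:mixing}
In an $(m,\varepsilon,\delta)$-mixing model,
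$g_{q,n}\,\beta(P_{q,n})\le\varepsilon^{-1}\delta^{-m}
(1-\varepsilon^2\delta^{m-1})^{\lfloor(n-q)/m\rfloor}$ for all $q\le n$.
\end{lmm}

\begin{proof}
If $n<q+m$, use $g_{q,n}\le\delta^{-(n-q)}$ and $\beta(P_{q,n})\le1$. Otherwise, let
$M\eqdef M_{q,q+m}$, $H\eqdef G_{q+m,n}$ and $C\eqdef\prod_{q<j<q+m}\sup G_j$. For $\phi\ge0$,
\[
\delta^{m-1}C\,G_q\,M\phi\le Q_{q,q+m}\phi\le C\,G_q\,M\phi.
\]
Taking $\phi=H$ gives $g_{q,n}\le\varepsilon^{-1}\delta^{-m}$. Next, $P_{q,n}=RP_{q+m,n}$ for the Markov
kernel $R\phi\eqdef Q_{q,q+m}(H\phi)/Q_{q,q+m}H$. For $\phi\ge0$ and all $x,y$,
\[
R\phi(x)\ge\delta^{m-1}\frac{M(H\phi)(x)}{MH(x)}
\ge\varepsilon^2\delta^{m-1}\frac{M(H\phi)(y)}{MH(y)}.
\]
The measures $R(x,\cdot)$ thus dominate a common measure of mass $\varepsilon^2\delta^{m-1}$. Hence
$\beta(P_{q,n})\le(1-\varepsilon^2\delta^{m-1})\beta(P_{q+m,n})$, and we iterate.
\end{proof}

\begin{thrm}\label{thm:uniform}
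Assume \eqref{eq:D}. Suppose that the model in distribution space is
$(\ov m,\ov\varepsilon,\ov\delta)$-mixing and that every quenched model is
$(m,\varepsilon,\delta)$-mixing. Let $A\eqdef\sup_{v,n}A_{v,n}$, $I\eqdef\sup_nI(\F_n)$ and
$k\eqdef\sup_nk_n$. Then, for all integers $p\ge1$,
\[
\sup_{n\ge0}\,\sup_f\|\est nf-\ov\eta_nf\|_p\le
\frac{d(p)\,\ov m}{\sqrt{N_1}\;\ov\varepsilon^{\,3}\,\ov\delta^{\,2\ov m-1}}
+\frac{k}{\sqrt{N_2}}\Big(c\,I+\frac{mA}{\varepsilon^3\delta^{2m}}\Big),
\]
where $f$ ranges over the functions satisfying \eqref{eq:L}.
\end{thrm}

\begin{proof}
The bounds of Lemma~\ref{lem:mixing}, summed over $q\le n$, total at most
$m\varepsilon^{-3}\delta^{1-2m}$. With barred parameters, this bounds the sum in \eqref{eq:main}. For the
quenched models the bounds do not depend on $\theta$, and $g^\theta_{n-1,n}\le\delta^{-1}$. Hence
$b(n)\le mA\varepsilon^{-3}\delta^{-2m}$.
\end{proof}

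This contains \cite[Theorem 3.2]{IV}, again with $a(p)=c$ and with $d(p)$ in place of $2d(p)$.

\section{Asymptotic analysis}\label{sec:as}

Because \eqref{eq:V} is a deterministic bound, almost sure convergence requires no growth rate for the
size of the islands. The next statement includes the regime $N_1=N^s$, $N_2=N^{1-s}$, $0<s<1$, of
\cite[Theorem 4.1]{IV}. As there, the constants in the $\Lp$ bound must be finite.

\begin{thrm}
In the setting of Theorem~\ref{thm:main}, suppose that the bound is finite. Let $N_1$ and $N_2$ depend
on an integer $N$, with $N_2\to\infty$ and $\liminf N^{-s}N_1>0$ for some $s>0$. Then
$\est nf\to\ov\eta_nf$ almost surely as $N\to\infty$.
\end{thrm}

\begin{proof}
In \eqref{eq:tel}, $\sum_qV_q$ tends to $0$ surely. By \eqref{eq:U},
$\EE|\sum_qU_q|^p=O(N^{-sp/2})$, which is summable in $N$ for $p>2/s$. Hence $\sum_qU_q\to0$ almost
surely.
\end{proof}

\section{Example}\label{sec:example}

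Let the labels take values in $\{0,1\}$, start from the uniform law, and flip with probability $1/3$ at
each step. Let the $X_n$ be independent and uniform on $\{-1,1\}$, and let $G_n(u,x)\eqdef2+ux$. All the
assumptions above, and those of \cite{IV}, are satisfied.

With exact conditional laws, every weight equals $2$, so each label of the idealized system is uniform
at time $1$. Now run the labeled island algorithm with $N_1=2$ and $N_2=1$. When the two initial labels
differ, the island labeled $1$ is chosen with probability $\frac12(\frac13+\frac35)=\frac7{15}$. A label
at time $1$ therefore equals $1$ with probability
$\frac13+\frac13(\frac14+\frac12\cdot\frac7{15})=\frac{89}{180}$. So no coupling gives the two systems
the same labels.

The same model shows that the order $N_2^{-1/2}$ in \eqref{eq:main} cannot be improved. Let $\F_n$
consist of the indicator of $\{1\}$, and let $f(u,\nu)\eqdef|\nu(\{1\})-\frac12|$. Then $\ov\eta_nf=0$.
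On the other hand, for every $N_1$, we have $\EE\,\est nf=\EE|B/N_2-\frac12|$ with $B$ binomial with
parameters $(N_2,\frac12)$, and this is equivalent to $(2\pi N_2)^{-1/2}$ as $N_2\to\infty$.

\begin{thebibliography}{99}

\bibitem{IV} C.~Ichard and C.~Verg\'e, ``Introduction to labeled island particle models and their
asymptotic properties,'' arXiv:1503.07316, 2015.

\bibitem{DM} P.~Del Moral, \emph{Feynman-Kac Formulae: Genealogical and Interacting Particle Systems
with Applications}. Springer, 2004.

\bibitem{Baehr} C.~Baehr, ``Mod\'elisation probabiliste des \'ecoulements atmosph\'eriques turbulents
afin d'en filtrer la mesure par approche particulaire,'' Ph.D. thesis, Universit\'e Toulouse III, 2008.

\bibitem{Chen} T.~Chen, T.~B. Sch\"on, H.~Ohlsson and L.~Ljung, ``Decentralized particle filter with
arbitrary state decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~59, pp.~465--478, 2011.

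\bibitem{JWD} A.~M. Johansen, N.~Whiteley and A.~Doucet, ``Exact approximation of Rao-Blackwellised
particle filters,'' in \emph{16th IFAC Symposium on System Identification}, 2012.

\bibitem{VDDM} C.~Verg\'e, C.~Dubarry, P.~Del Moral and E.~Moulines, ``On parallel implementation of
sequential Monte Carlo methods: the island particle model,'' arXiv:1306.3911, 2013.

\bibitem{DMOV} P.~Del Moral, E.~Moulines, J.~Olsson and C.~Verg\'e, ``Convergence properties of weighted
particle islands with application to the double bootstrap algorithm,'' \emph{Stochastic Systems},
vol.~6, pp.~367--419, 2016.

\bibitem{CJP} N.~Chopin, P.~E. Jacob and O.~Papaspiliopoulos, ``SMC$^2$: an efficient algorithm for
sequential analysis of state space models,'' \emph{J. R. Stat. Soc. B}, vol.~75, pp.~397--426, 2013.

\bibitem{CM1} D.~Crisan and J.~M\'iguez, ``Nested particle filters for online parameter estimation in
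discrete-time state-space Markov models,'' arXiv:1308.1883, 2013.

\bibitem{CM2} D.~Crisan and J.~M\'iguez, ``Uniform convergence over time of a nested particle filtering
scheme for recursive parameter estimation in state-space Markov models,'' arXiv:1603.09005, 2016.

\bibitem{DMG} P.~Del Moral and A.~Guionnet, ``On the stability of interacting processes with
applications to filtering and genetic algorithms,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
vol.~37, pp.~155--194, 2001.

\bibitem{DMGerber} P.~Del Moral and M.~Gerber, ``A perturbation theory for Feynman-Kac models and their
particle interpretations,'' arXiv:2610.21587, 2026.

\bibitem{ADH} C.~Andrieu, A.~Doucet and R.~Holenstein, ``Particle Markov chain Monte Carlo methods,''
\emph{J. R. Stat. Soc. B}, vol.~72, pp.~269--342, 2010.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}.
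Springer, 1996.

\end{thebibliography}
\end{document}
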